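# A Behavioural Pseudometric without Discount for Compositions of Independent Markov Chains: Hardness and a Compositional Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The undiscounted behavioural pseudometric of Desharnais, Gupta, Jagadeesan and Panangaden can be computed in polynomial time for an explicitly given labelled Markov chain. We consider synchronous compositions of $k$ independent chains, with all labels visible and $k$ part of the input. Whether the distance is zero or one can be read off the components. We show that, for every fixed rational $\gamma\in(0,\frac12)$, it is nevertheless PSPACE-hard to distinguish distance at most $k^{\gamma-1/2}$ from distance at least $1-2^{-k^{\gamma/2}}$. Comparing the distance with a threshold is EXPTIME-complete, and PSPACE-complete for acyclic components. We then determine the exact rate at which the distance tends to one when a pair of states is repeated, equally often in both orders. This rate yields a new pseudometric without discount. It captures bisimilarity, bounds differences in linear-time properties, obeys an exact composition law, and can be approximated to any precision in time polynomial in the size of the components.

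## 1. Introduction

Probabilistic bisimilarity [16] tells us whether two states of a Markov chain behave the same. The *behavioural pseudometrics* of Desharnais, Gupta, Jagadeesan and Panangaden [8] refine this verdict to a number in $[0,1]$. They depend on a *discount factor* $\delta\in(0,1]$. The pseudometric for $\delta=1$, denoted here by $d$, gives full weight to a difference however late it occurs.

Van Breugel, Sharma and Worrell [3] gave the first algorithm to approximate $d$ and asked for a practical one. Chen, van Breugel and Worrell [5] later computed $d$ exactly in polynomial time. Both algorithms need a list of all states. When a system is presented as a composition of components, that list is exponentially long.

One would therefore like to work with the components. The distance between two compositions is at most the sum of the distances between their components. Gebler, Larsen and Tini [12] established bounds of this kind for many operators, and Bacci et al. [1] used such bounds to speed up the computation of discounted distances. In this paper, we ask how much more an efficient algorithm can learn from the components. We study a very favourable setting: $k$ components move in lockstep, never communicate, and all show their labels.

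For communicating components, bisimilarity is already intractable [15]. In our setting it is decidable in polynomial time, and so is having distance one. If the components make a single random move, then $d$ is the total variation distance between two product distributions. Computing it exactly is #P-hard [2], as is optimal transport with independent marginals [23]. However, it has a fully polynomial approximation scheme [9, 10].

Our main result is that nothing like this scheme exists for $d$, unless P = PSPACE. It is PSPACE-hard to tell whether two compositions have distance nearly zero or nearly one (Theorem 4.6). Even for acyclic components, approximation within a factor $k^{1/2-\gamma}$ is PSPACE-hard for every fixed $\gamma>0$, whereas the sum of the component distances is within a factor $k$. Although the components cannot communicate, a coupling of two compositions can correlate their *differences*. We make an optimal coupling play an interactive proof, and let the differences check it. Exact thresholds are classified in Appendix A.

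Our second result identifies a part of $d$ that does compose. If a pair of states is repeated, equally often in both orders, then $1-d$ decays at a rate that we determine exactly (Theorem 5.7). The rate is the cosine of a pseudometric $\theta$, and it is multiplicative under composition. We obtain $\theta$ by replacing the Kantorovich metric in the definition of $d$ with the spherical Hellinger–Kantorovich metric [6, 17, 19]. A related angle between distributions on state sequences appears in [18], but it is not invariant under bisimilarity. We approximate $\theta$ for compositions in polynomial time (Theorem 6.1).

Van Breugel et al. argued that the cases $\delta<1$ and $\delta=1$ differ fundamentally. For explicit chains both turned out to be polynomial. For compositions the difference reappears: with a fixed $\delta<1$, sufficiently wide constant gaps can be decided in polynomial time (Corollary 6.2).

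## 2. Systems and pseudometrics

We start with the systems.

**Definition 2.1.** A *labelled Markov chain* $\langle S,\pi,\ell\rangle$ consists of a finite set $S$ of states and, for each state $s$, a probability distribution $\pi_s$ on $S$ and a label $\ell(s)$. Probabilities are rational and written in binary. The chain is *acyclic* if its only cycles are self-loops of probability one.

The systems of [3] correspond to chains with two labels, one of which marks termination. A *coupling* of two distributions is a joint distribution that has them as marginals.

**Definition 2.2.** For $e:S\times S\to[0,1]$, let $\Delta_\delta(e)(s,t)=1$ if $\ell(s)\ne\ell(t)$. Otherwise, let
$$\Delta_\delta(e)(s,t)=\delta\min_\omega\sum_{x,y}\omega(x,y)\,e(x,y),$$
where $\omega$ ranges over the couplings of $\pi_s$ and $\pi_t$. The pointwise least fixed point of $\Delta_\delta$ is denoted by $d_\delta$. We write $d=d_1$ and $d^n=\Delta_1^n(0)$.

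We use the following facts from [3, 5]. The functions $d^n$ are pseudometrics that increase to $d$. Distance zero coincides with bisimilarity. Furthermore, $d(s,t)$ is the least probability of ever reaching two different labels when the runs from $s$ and $t$ are coupled step by step.

We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy, with natural logarithms. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Definition 2.3.** A tuple $\mathbf s=(s_1,\dots,s_k)$ of states is a *composition*. Its label is $(\ell(s_1),\dots,\ell(s_k))$, and its transition distribution is $\pi_{s_1}\otimes\dots\otimes\pi_{s_k}$.

Components from different chains are covered by taking a disjoint union. The input to our problems consists of the chain and two tuples.

**Example 2.4.** State $s$ tosses and shows $n$ coins with heads probability $\frac{1+\varepsilon}2$, and then halts. State $t$ does the same with probability $\frac{1-\varepsilon}2$. Each toss can be matched with probability at most $1-\varepsilon$, so $d(s,t)=1-(1-\varepsilon)^n$.

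**Proposition 2.5.** *For $I\subseteq\{1,\dots,k\}$ with complement $I'$,*
$$d(\mathbf s_I,\mathbf t_I)\le d(\mathbf s,\mathbf t)\le 1-\bigl(1-d(\mathbf s_I,\mathbf t_I)\bigr)\bigl(1-d(\mathbf s_{I'},\mathbf t_{I'})\bigr).$$

*Proof.* Both inequalities hold for $d^n$ by induction on $n$. For the first, project a coupling onto $I$. For the second, take the product of two couplings. ∎

Hence $d(\mathbf s,\mathbf t)$ lies between the maximum and the sum of the $d(s_i,t_i)$. It is zero exactly if all of them are zero, and one exactly if one of them is one.

## 3. A game and its norms

We first put PSPACE in a form that can be checked by small linear maps. No Markov chains occur in this section.

**Definition 3.1.** An *equation game* produces a word $w\in\{0,1\}^R$, one bit per round. In a *choice round* the prover picks the bit. In a *chance round* a fair coin does. The word is *accepted* if $E_1(w)=\dots=E_D(w)=0$. Here the $E_j$ are given affine forms with integer coefficients and $|E_j|\le3$ on $\{0,1\}^R$. The game is *positive* if the prover can guarantee acceptance. It is *negative* if every strategy leads to rejection with probability at least $\frac12$.

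**Proposition 3.2.** *Distinguishing positive from negative games is PSPACE-hard.*

*Proof.* Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $\frac12$ [22]. Express the verifier's decision as a circuit of NAND gates. After the interaction, let the prover supply the value of each gate and one slack bit per gate. For bits $x,y,z$, we have $z=\mathrm{NAND}(x,y)$ exactly if $x+y+2z-s-2=0$ for some bit $s$. One more equation says that the output is one. ∎

Fix a game and a prime $k>\max(D,3)$. As in Lipton's checking of computations [20], we use fingerprints. For $1\le i\le k$, let
$$\varphi_i(w)=\sum_{j=1}^D(i^{\,j-1}\bmod k)\,E_j(w)\in\mathbb Z .$$
If $w$ is accepted, all fingerprints vanish. If $w$ is rejected, fewer than $D$ of them vanish, since modulo $k$ they are the values of a nonzero polynomial of degree less than $D$.

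Write $\varphi_i(w)=\sum_{\tau=1}^R\varphi_{i,\tau}(w_\tau)$ with integer terms. Let $H\ge1$ be an integer bound, of polynomial size, on $\sum_\tau\max_m|\varphi_{i,\tau}(m)|$ for all $i$. The matrices
$$U(x)=\begin{pmatrix}1&0&0\\x&1&0\\x^2&2x&1\end{pmatrix}$$
satisfy $U(x)U(y)=U(x+y)$. Let $A_{\tau,m}$ be the block diagonal matrix on $\mathbb R^{3k}$ whose $i$th block is $U(\varphi_{i,\tau}(m))$. For a word $u$ played in consecutive rounds, $A_u$ is the corresponding product. Both $A_u$ and its inverse are integer matrices with $\ell_\infty$ operator norm at most $G=(1+H)^2$.

We write vectors in $\mathbb R^{3k}$ as $(r,h,g)$, where $r,h,g\in\mathbb R^k$ collect the first, second and third coordinates of the blocks. Note that $A_u$ leaves $r$ unchanged.

Next, we relax the game by letting the prover divide a vector between her two moves.

**Definition 3.3.** Let $J=32D^2k^3H^4$. For $0\le j\le J$, let
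$$M_j(r)=\Bigl(1-\frac j{2J}\Bigr)\|r\|_2+\frac j{2J}\cdot\frac{\|r\|_1}{2\sqrt D},\qquad N^j_R(r,h,g)=M_j(r)+\|h\|_1+\|g\|_1 .$$
For $\tau=R,\dots,1$, let
$$N^j_{\tau-1}(v)=\begin{cases}\min_{v_0+v_1=v}\ N^j_\tau(A_{\tau,0}v_0)+N^j_\tau(A_{\tau,1}v_1)&\text{in a choice round,}\\[2pt] \frac12N^j_\tau(A_{\tau,0}v)+\frac12N^j_\tau(A_{\tau,1}v)&\text{in a chance round.}\end{cases}$$

Unfolding the definition gives
$$N^j_0(v)=\min\sum_{w\in\{0,1\}^R}N^j_R(A_wv_w).\tag{1}$$
The minimum ranges over families $(v_u)$ indexed by prefixes such that the empty prefix carries $v$, always $v_u=v_{u0}+v_{u1}$, and $v_{u0}=v_{u1}$ in chance rounds. The same formula, over the remaining rounds, holds for $N^j_\tau$. Since $\frac12\|v\|_\infty\le N_R^j(v)\le3k\|v\|_\infty$, each $N=N^j_\tau$ is a norm satisfying
$$\|v\|_\infty/B\le N(v)\le B\|v\|_\infty,\qquad B=3kG.\tag{2}$$

Playing a negative game moves the norm from $\ell_2$ towards $\ell_1$.

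**Proposition 3.4.** *If the game is negative and $j<J$, then $N^j_0(r,0,0)\ge M_{j+1}(r)$.*

*Proof.* We may assume that $\|r\|_2=1$. Take a minimizing family in (1). Let $r_u$ be the first part of $v_u$ and let $n_u=\|r_u\|_2$. Write $A_wv_w=(r_w,h_w,g_w)$ and put
$$\kappa=\Bigl(\sum_wn_w-1\Bigr)+\sum_w\bigl(\|h_w\|_1+\|g_w\|_1\bigr).$$
Since $\sum_wr_w=r$, both terms of $\kappa$ are nonnegative and $N^j_0(r,0,0)\ge M_j(r)+\kappa/2$.

If $\|r\|_1\le2\sqrt D$, then $M_{j+1}(r)\le M_j(r)$ and we are done. So assume that $\|r\|_1>2\sqrt D$. Then some set $I$ of $D$ indices satisfies $|r_i|\ge1/k$, for otherwise $\|r\|_1\le\sqrt D+1$. As $M_{j+1}(r)-M_j(r)\le\sqrt k/(4J)$, it suffices to show that $\kappa\ge\sqrt k/(2J)$. We may assume that $\kappa\le1$.

First, the $r_w$ are almost parallel to $r$. We have $\|r_w-n_wr\|_2^2=2n_w(n_w-\langle r_w,r\rangle)$ and $\sum_w(n_w-\langle r_w,r\rangle)\le\kappa$. By Cauchy–Schwarz,
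$$\sum_w\|r_w-n_wr\|_2\le\sqrt{2(1+\kappa)\kappa}\le2\sqrt\kappa .\tag{3}$$

Second, the fingerprints are mostly zero. The third coordinate of block $i$ of $v_w$ is $\varphi_i(w)^2r_{w,i}-2\varphi_i(w)h_{w,i}+g_{w,i}$, and these numbers sum to zero over $w$. Hence $|\sum_w\varphi_i(w)^2r_{w,i}|\le2H\kappa$. Combining this with (3), for $i\in I$,
$$\sum_w\varphi_i(w)^2n_w\le k\,(2H\kappa+2H^2\sqrt\kappa)\le4kH^2\sqrt\kappa .$$
A rejected word has a nonzero fingerprint in $I$. Therefore,
$$\sum_{w\text{ rejected}}n_w\le4DkH^2\sqrt\kappa .\tag{4}$$

Finally, let $q(u)$ be the least probability of rejection after the prefix $u$. Then $n_uq(u)\le n_{u0}q(u0)+n_{u1}q(u1)$. In a choice round this follows from the triangle inequality, and in a chance round it is an equality. Since the game is negative, the left-hand side of (4) is at least $\frac12$. Thus $\kappa\ge1/(64D^2k^2H^4)\ge\sqrt k/(2J)$. ∎

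## 4. The lower bound

We now realize these norms as behavioural distances. The vector $v$ will be the difference between the hidden registers of two compositions. We need noise with the following properties, which we construct in Appendix B.

**Proposition 4.1.** *Given positive integers $L,G,k,P$, one can compute, in time polynomial in these numbers, rational distributions $\nu_0,\dots,\nu_{L-1}$ on $\{-K,\dots,K\}$ such that:*

1. *$K\ge1$ does not depend on $L$ and is bounded by a polynomial in $G,k,P$;*
2. *$\nu_x$ has mean $x/L$;*
3. *if $x,y\in\{0,\dots,L-1\}^{3k}$ and $y=x+z+Lb$ for integer vectors $z,b$ with $\|z\|_\infty\le G$, then there are jointly distributed $X\sim\bigotimes_i\nu_{x_i}$, $Y\sim\bigotimes_i\nu_{y_i}$ and an integer $\beta\ge0$ with*
$$\mathbb E\beta\le1/L+2^{-P},\qquad\Pr(Y-X\ne b+\beta z)\le2^{-P}.$$

The point of the last property is that a single number $\beta$ serves all coordinates. We set
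$$T=JR,\qquad P=T^2,\qquad\Lambda=17KB,\qquad L=8\Lambda BGT .$$
All these are polynomial in $T$. By taking $k$ larger than an absolute constant, we ensure that $2^P\ge2TL^{T+1}$. We identify $\mathbb Z_L$ with $\{0,\dots,L-1\}$ and write $|x|_L$ for the distance from $x$ to $L\mathbb Z$.

**Definition 4.2.** Component $i$ has a register $x\in\mathbb Z_L^3$. It runs $J$ *passes* of $R$ rounds each. Round $\tau$ consists of three transitions.

1. Draw $c\in\mathbb Z_L^3$ uniformly. Let $U_m=U(\varphi_{i,\tau}(m))$. In a choice round, also draw $\xi\in\mathbb Z_L^3$ uniformly and set $x_0=U_0(x-\xi)$ and $x_1=U_1\xi$. In a chance round, set $x_0=U_0x$ and $x_1=U_1x$.
2. To each coordinate of $c$, add an independent sample from $\nu_y$, where $y$ is the corresponding coordinate of $x_0$.
3. Do the same with $x_1$. The result is the new register, and everything else is forgotten.

At the beginning and end of each pass, the label shows the last two coordinates of the register. Within a pass the label is blank. After the last pass, the component shows an *output* $o\in\mathbb Z_L$, drawn with probability proportional to $L+|o-r|_L$, where $r$ is the first coordinate of the register. It then moves to an absorbing state labelled *halt*.

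The components are acyclic and have $O(TL^9)$ states. They go through their schedule together. At a given stage between rounds, a state of their composition is thus a vector in $\mathbb Z_L^{3k}$.

A *lift* of $z\in\mathbb Z_L^{3k}$ is an integer vector congruent to $z$. For a norm $N$, let $\overline N(z)$ be the least norm of a lift. We call a stage *$(\rho,N)$-separated* if
$$d(x,y)\ge\rho\min\{\Lambda,\overline N(y-x)\}$$
for all registers $x,y$ at that stage.

The next proposition shows that a coupling cannot make the contributions of $x_0$ and $x_1$ cancel. Let $\eta=4\Lambda B/L$, so that $\eta\le1/(2T)$.

**Proposition 4.3.** *Suppose that $N$ satisfies (2) and that the end of a round is $(\rho,N)$-separated. After the first transition of that round, the distance between $(x_0,x_1,c)$ and $(y_0,y_1,c')$ is at least*
$$(1-\eta)\frac\rho L\min\bigl\{2\Lambda,\ \overline N(y_0-x_0)+\overline N(y_1-x_1)\bigr\}.$$

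*Proof.* Let $\zeta_m$ be a shortest lift of $y_m-x_m$, and write $y_m-x_m=\zeta_m+Lb_m$. Put $a_m=N(\zeta_m)/L$, which is at most $B/2$. As $\zeta_m$ is shortest,
$$N(V+\zeta_m/L)\ge a_m\quad\text{for every integer vector }V.\tag{5}$$

Couple the two remaining transitions optimally. Let $Z_m$ be the difference between the samples drawn for $y_m$ and for $x_m$, minus $b_m$. Given the past, $Z_m$ has mean $\zeta_m/L$. Also, $N(Z_m)\le(2K+1)B+B/2\le4KB$.

Let $u$ be a shortest lift of $c'-c+b_0+b_1$. The final registers differ by $u+Z_0+Z_1$ modulo $L$. With $f=\min\{\Lambda,\overline N(u+Z_0+Z_1)\}$, it suffices to prove
$$\mathbb Ef\ge(1-\eta)\min\{2\Lambda/L,\ a_0+a_1\}.$$

If $N(u)\ge9KB$, then $f\ge KB\ge2\Lambda/L$. Otherwise $N(u+Z_0+Z_1)\le\Lambda$. Every other lift has norm at least $L/B-\Lambda\ge\Lambda$, so $f=N(u+Z_0+Z_1)$. Put $V=u+Z_0$. By Jensen's inequality,
$$\mathbb Ef\ge\mathbb E\,N(V+\zeta_1/L).$$
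If $a_1\ge2\Lambda/L$, then (5) finishes the proof. If not, then
$$N(V+\zeta_1/L)\ge(1-\eta)N(V)+a_1 .$$
This is clear for $V=0$. For $V\ne0$ it follows from the triangle inequality, because $N(V)\ge1/B$ gives $2a_1\le\eta N(V)$. Finally, $\mathbb EN(V)\ge N(u+\zeta_0/L)\ge a_0$ by Jensen's inequality and (5). ∎

Let $e_\tau=1$ for a choice round and $e_\tau=2$ for a chance round, and put
$$\alpha=\frac1L\Bigl(\prod_{\tau=1}^R\frac{e_\tau}L\Bigr)^J .$$
For $I\subseteq\{1,\dots,k\}$, let $d_I$ be the distance between the initial states with registers $0$ and $(\mathbf 1_I,0,0)$.

**Proposition 4.4.** *If the game is negative, then $d_I\ge\alpha|I|/(1920\sqrt D)$.*

*Proof.* We work backwards through the schedule.

*The output.* Suppose that the first coordinates of two registers are $0$ and $t$, with $0\le t\le L/2$. Consider $|o-t|_L-|o|_L$. If $t\le L/4$, it equals $t$ for at least $L/4$ values of $o$. If $t>L/4$, it is at least $t/2$ for the more than $L/16$ values with $|o|_L\le t/4$. The normalizing constant of the output distribution is $5L^2/4$. So the two outputs have total variation distance at least $t/(40L)$.

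Kontorovich [14, Theorem 1] proved that
$$\mathrm{TV}\Bigl(\bigotimes_i\mu_i,\bigotimes_i\mu_i'\Bigr)\ge\tfrac16\min\Bigl\{1,\Bigl(\sum_i\mathrm{TV}(\mu_i,\mu_i')^2\Bigr)^{1/2}\Bigr\}.$$
Registers that differ in $h$ or $g$ have different labels at this stage. Hence the end of the last pass is $(\rho_0,N_R^0)$-separated, with $\rho_0=1/(240L)$. All values of $\rho$ below satisfy $\rho\Lambda\le1$.

*A round.* Suppose that the end of round $\tau$ is $(\rho,N^j_\tau)$-separated. We claim that its beginning is $((1-\eta)e_\tau\rho/L,\ N^j_{\tau-1})$-separated. Start from registers $x$ and $y$, and consider any outcome of the first transition. Let $\zeta_m$ be as in Proposition 4.3, and let $v_m=A_{\tau,m}^{-1}\zeta_m$.

- In a choice round, $v_0+v_1$ is a lift of $y-x$. Hence $N^j_\tau(\zeta_0)+N^j_\tau(\zeta_1)\ge\overline{N^j_{\tau-1}}(y-x)$.
- In a chance round, both $v_0$ and $v_1$ are lifts of $y-x$. If $N^j_\tau(\zeta_0)+N^j_\tau(\zeta_1)<2\Lambda$, then $\|v_0-v_1\|_\infty<4\Lambda BG<L$. In that case $v_0=v_1$, and the sum equals $2N^j_{\tau-1}(v_0)$.

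In both cases Proposition 4.3 gives the claim.

*The beginning of a pass.* If this stage is $(\rho,N^j_0)$-separated, then it is $(\rho,N^{j+1}_R)$-separated. Indeed, a difference in $h$ or $g$ gives distance one. Otherwise, every lift of norm less than $\Lambda$ has the form $(r,0,0)$, and Proposition 3.4 applies.

After $J$ passes we obtain
$$d_I\ge(1-\eta)^T\frac{\alpha}{240}\min\{\Lambda,M_J(\mathbf 1_I)\}.$$
Here $(1-\eta)^T\ge\frac12$, and the minimum is at least $|I|/(4\sqrt D)$. ∎

**Proposition 4.5.** *If the game is positive, then $d_I\le3\alpha\sqrt{|I|}$.*

*Proof.* Assume that $I\ne\emptyset$. Call a prefix *winning* if the prover can guarantee acceptance from it. For a prefix $u$, let $z_u=A_u(\mathbf 1_I,0,0)$. Then $\|z_u\|_\infty\le G$. For accepted $w$ we have $z_w=(\mathbf 1_I,0,0)$, so this difference is invisible at the end of a pass and is the right one for the next pass.

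At each stage between rounds, let $F$ be the maximum of $d(x,x+z_u)$ over all registers $x$ and all winning prefixes $u$ of the appropriate length.

At the last stage, the outputs of a component in $I$ have $\chi^2$-divergence, and hence relative entropy, at most $1/L^2$. Pinsker's inequality gives $F\le\sqrt{|I|}/L$.

Now consider a round that starts with difference $z_u$. In a choice round, pick $m$ such that $um$ is winning, and couple the draws by $\xi'=\xi+mz_u$. Then $y_m-x_m\equiv z_{um}$ and $y_{1-m}=x_{1-m}$. In a chance round, both $u0$ and $u1$ are winning, and $y_m-x_m\equiv z_{um}$ for both $m$.

In either case, $y_m=x_m+z_m+Lb_m$, where $z_m$ is $z_{um}$ or zero. Couple the accumulators by $c'=c-b_0-b_1$. This preserves their uniform distribution and their independence of $\xi$. Couple the samples by Proposition 4.1, taking $\beta_m=0$ if $z_m=0$.

Except with probability $2^{1-P}$, the round ends with difference $\beta_0z_0+\beta_1z_1$. By the triangle inequality, such registers have distance at most $(\beta_0+\beta_1)F_{\rm end}$. Therefore,
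$$F_{\rm begin}\le e_\tau(1/L+2^{-P})F_{\rm end}+2^{1-P}.$$
Over all $T$ rounds this yields
$$d_I\le\alpha\sqrt{|I|}\,(1+L2^{-P})^T+2T\,2^{-P}\le2\alpha\sqrt{|I|}+\alpha .\qquad∎$$

The number $\alpha$ is exponentially small. Without discount, we can magnify it by restarting the components.

**Theorem 4.6.** *Fix a rational $\gamma\in(0,\frac12)$. For compositions $\mathbf s,\mathbf t$ of $k$ components, with $k$ part of the input, the following problems are PSPACE-hard.*

1. *Distinguish $d(\mathbf s,\mathbf t)\le k^{\gamma-1/2}$ from $d(\mathbf s,\mathbf t)\ge1-2^{-k^{\gamma/2}}$.*
2. *For acyclic components and a given rational $\vartheta>0$, distinguish $d(\mathbf s,\mathbf t)\le\vartheta$ from $d(\mathbf s,\mathbf t)>k^{1/2-\gamma}\vartheta$.*

*Both remain hard if $k$ is required to exceed any given constant.*

*Proof.* Given a game, choose a sufficiently large prime $k$ with $k^{\gamma/2}\ge13440\sqrt D$. For fixed $\gamma$, the construction takes polynomial time. Part 2 follows from Propositions 4.4 and 4.5, with $I=\{1,\dots,k\}$ and $\vartheta=3\alpha\lceil\sqrt k\rceil$.

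For part 1, let $q=\lceil6k^{1-\gamma}\rceil$ and $p=\alpha q<1$. Make a left and a right copy of each component, with initial registers $(0,0,0)$ and $(1,0,0)$, respectively. After its output, a copy now halts with probability $p$ and otherwise returns to its own initial state.

Let $V(I)$ be the distance at the start of a run when the components in $I$ are running on both sides and the others have halted. Halting is visible, so an optimal coupling halts the same components on both sides. After matching outputs, the distance is therefore $C=\mathbb EV(I')$, where $I'$ keeps each element of $I$ independently with probability $1-p$. By backward induction through one run and Proposition 2.5, $V(I)=C+(1-C)d_I$.

Together with $V(\emptyset)=0$, these equations determine $V$. If $I_0=\{1,\dots,k\},I_1,\dots$ are the successive sets of running components, then
$$1-d(\mathbf s,\mathbf t)=\mathbb E\prod_{n\ge0}(1-d_{I_n}).$$

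For a positive game, Jensen's inequality gives
$$d(\mathbf s,\mathbf t)\le3\alpha\sum_{n\ge0}\sqrt{k(1-p)^n}\le\frac{6\sqrt k}q\le k^{\gamma-1/2}.$$

For a negative game, put $\alpha'=\alpha/(1920\sqrt D)$. The sum $\sum_n|I_n|$ consists of $k$ independent geometric lifetimes. Hence
$$1-d(\mathbf s,\mathbf t)\le\Bigl(\frac p{e^{\alpha'}-1+p}\Bigr)^k\le(1+\alpha'/p)^{-k}\le2^{-k/(1920\sqrt D\,q)}\le2^{-k^{\gamma/2}}.\qquad∎$$

In particular, unless P = PSPACE, no polynomial-time algorithm approximates $d$ on compositions with a fixed additive error below $\frac12$.

## 5. A compositional pseudometric and its dual

We now modify Definition 2.2 so that nothing can be gained by correlating components. We replace the coupling with two distributions, each of which has only one prescribed marginal.

**Definition 5.1.** For $b:S\times S\to[0,\infty)$, let $\Gamma(b)(s,t)=0$ if $\ell(s)\neq\ell(t)$. Otherwise, let
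$$\Gamma(b)(s,t)=\max_{p,q}\sum_{x,y}\sqrt{p(x,y)q(x,y)}\;b(x,y).$$
Here $p$ and $q$ are distributions on $S\times S$, the first marginal of $p$ is $\pi_s$, and the second marginal of $q$ is $\pi_t$. Let $a^n=\Gamma^n(1)$. The *affinity* is $a=\lim_na^n$, and $\theta=\arccos a$.

The map $\Gamma$ is monotone, convex and nonexpansive in the supremum norm, and $\Gamma(1)\le1$. So the $a^n$ decrease to a fixed point of $\Gamma$. We may assume that $p$ and $q$ are concentrated on $\operatorname{supp}\pi_s\times\operatorname{supp}\pi_t$.

The following is the finite form of Hellinger–Kantorovich duality [6, 19]. We write $\pi_sf$ for the mean of $f$ under $\pi_s$.

**Proposition 5.2.** *If $\ell(s)=\ell(t)$, then $\Gamma(b)(s,t)$ is the minimum of $\frac12(\pi_sf+\pi_tg)$ over all $f,g\ge0$ with $f(x)g(y)\ge b(x,y)^2$ on $\operatorname{supp}\pi_s\times\operatorname{supp}\pi_t$. Each such pair satisfies $\Gamma(b)(s,t)\le\sqrt{\pi_sf\cdot\pi_tg}$.*

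*Proof.* The inequality is Cauchy–Schwarz. The maximization is concave and has a strictly positive feasible point, so Lagrangian duality applies and the dual optimum is attained. Use multipliers $f/2$ and $g/2$ for the marginals. The supremum of $\sqrt{pq}\,b-\frac12pf-\frac12qg$ over $p,q\ge0$ is zero if $f,g\ge0$ and $fg\ge b^2$. Otherwise it is infinite. ∎

**Proposition 5.3.** *For all $n$, we have $a^n(\mathbf s,\mathbf t)=\prod_ia^n(s_i,t_i)$.*

*Proof.* We use induction on $n$. Products of optimal $p_i$ and $q_i$ give "$\ge$". Products of optimal $f_i$ and $g_i$ give "$\le$", by Proposition 5.2. ∎

To compare $a$ with $d$, suppose that $\Gamma(b)(s,t)>0$. Take optimal $p,q$, and define the *tilted distribution* $\omega=\sqrt{pq}\,b/\Gamma(b)(s,t)$. Let $\omega_1,\omega_2$ be its marginals, and put
$$C(s,t)=\tfrac12\mathrm{KL}(\omega_1\|\pi_s)+\tfrac12\mathrm{KL}(\omega_2\|\pi_t).$$
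Direct substitution gives
$$-\log\Gamma(b)(s,t)=\tfrac12\mathrm{KL}(\omega\|p)+\tfrac12\mathrm{KL}(\omega\|q)-\sum\omega\log b .$$
Taking marginals does not increase relative entropy, so
$$-\log\Gamma(b)(s,t)\ge C(s,t)-\sum\omega\log b .\tag{6}$$

**Proposition 5.4.** *For $n\ge1$, we have $1-a^n\le d^n\le\sqrt{-2n\log a^n}$.*

*Proof.* The first inequality follows by induction, taking for $p=q$ an optimal coupling.

For the second, assume that $a^n(s,t)>0$, and tilt with $b=a^{n-1}$. The triangle inequality for the Kantorovich metric and Pinsker's inequality give
$$d^n(s,t)\le\mathrm{TV}(\pi_s,\omega_1)+\sum\omega\,d^{n-1}+\mathrm{TV}(\omega_2,\pi_t)\le\sqrt{2C(s,t)}+\sum\omega\,d^{n-1}.$$
Let $X=-\sum\omega\log a^{n-1}$. By induction and concavity, the last sum is at most $\sqrt{2(n-1)X}$. By Cauchy–Schwarz, the total is at most $\sqrt{2n(C(s,t)+X)}$. Now apply (6). ∎

**Theorem 5.5.** *The function $\theta$ is a pseudometric, and $\theta(s,t)=0$ exactly if $s$ and $t$ are bisimilar. For compositions,*
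$$\cos\theta(\mathbf s,\mathbf t)=\prod_i\cos\theta(s_i,t_i).$$
*The probabilities that $\mathbf s$ and $\mathbf t$ assign to any measurable set of label sequences differ by at most*
$$\sin\theta(\mathbf s,\mathbf t)\le\Bigl(\sum_i\theta(s_i,t_i)^2\Bigr)^{1/2}.$$

*Proof.* The claim about bisimilarity and the product formula follow from Propositions 5.4 and 5.3. Symmetry is clear.

We prove the triangle inequality for $\theta^n=\arccos a^n$ by induction. For a single step, it is due to Laschos and Mielke [17]. The only nontrivial case is that of three equally labelled states $s,t,u$. Let $p,q$ and $p',q'$ be optimal for $\Gamma(a^n)$ at $(s,t)$ and $(t,u)$. On triples $(x,y,z)$ with $\pi_t(y)>0$, define distributions
$$\mu_1=\frac{p(x,y)p'(y,z)}{\pi_t(y)},\qquad\mu_2=\frac{q(x,y)p'(y,z)}{\pi_t(y)},\qquad\mu_3=\frac{q(x,y)q'(y,z)}{\pi_t(y)}.$$
Consider the complex unit vectors $\sqrt{\mu_1}\,e^{-i\theta^n(x,y)}$, $\sqrt{\mu_2}$ and $\sqrt{\mu_3}\,e^{i\theta^n(y,z)}$, with the real inner product. The angle between the first two is $\theta^{n+1}(s,t)$. The angle between the last two is $\theta^{n+1}(t,u)$.

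By induction, the inner product of the first and last is at most $\sum\sqrt{\mu_1\mu_3}\,a^n(x,z)$. Summing out $y$ by Cauchy–Schwarz bounds this by $a^{n+1}(s,u)$. The triangle inequality for angles completes the induction.

Finally, let $\lambda^n_s$ be the distribution of the first $n$ labels from $s$. For equally labelled $s,t$, the remaining labels have distributions $\sum p(x,y)\lambda^{n-1}_x$ and $\sum q(x,y)\lambda^{n-1}_y$. Induction and Cauchy–Schwarz give $\sum\sqrt{\lambda_s^n\lambda_t^n}\ge a^n(s,t)$. Hence $\mathrm{TV}(\lambda^n_s,\lambda^n_t)\le\sqrt{1-a(s,t)^2}$ for all $n$, and this bound passes to infinite sequences. The last inequality follows from $1-\prod_i\cos^2\theta_i\le\sum_i\sin^2\theta_i$. ∎

In Example 2.4, $a(s,t)=(1-\varepsilon^2)^{n/2}$. For $k$ copies, Theorem 5.5 bounds differences in linear-time properties by $\varepsilon\sqrt{kn}$. Adding the component distances gives about $\varepsilon kn$ when $\varepsilon n$ is small. The new bound is not always the better one: for a single rare event, $\sin\theta$ can equal $\sqrt d$.

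Let $S_+$ be the set of pairs with positive affinity. Tilting with $b=a$ gives a distribution $\omega_{xy}$ on $S_+$ for each $(x,y)\in S_+$, and hence a Markov chain on $S_+$. We choose $\omega_{yx}$ to be the transpose of $\omega_{xy}$. For bisimilar pairs we choose a coupling concentrated on bisimilar pairs, namely the diagonal one if $x=y$.

**Proposition 5.6.** *The tilted chain reaches the bisimilar pairs with probability one, and $d<1$ on $S_+$.*

*Proof.* Average (6) over the stationary distribution of a recurrent class. This shows that $C=0$ on the class. So each $\omega_{xy}$ there is a coupling that stays among equally labelled pairs, and $d=0$ on the class.

Consequently, every pair in $S_+$ has a tilted path to a bisimilar pair. The independent coupling follows this path with positive probability, so $d<1$. ∎

We can now show that $\theta$ is determined by $d$. The result is an analogue of the Chernoff exponent in hypothesis testing, and the proof uses the method of types [7].

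**Theorem 5.7.** *Let $\mathbf s_j$ consist of $j$ copies of $s$ followed by $j$ copies of $t$. Let $\mathbf t_j$ consist of $j$ copies of $t$ followed by $j$ copies of $s$. Then*
$$\lim_{j\to\infty}\bigl(1-d(\mathbf s_j,\mathbf t_j)\bigr)^{1/2j}=\cos\theta(s,t).$$

*Proof.* Propositions 5.3 and 5.4 give $1-d(\mathbf s_j,\mathbf t_j)\le a(s,t)^{2j}$. For the converse, assume that $(s,t)\in S_+$.

For two tuples, $1-d$ depends only on the numbers $m(x,y)$ of positions that hold each pair. We denote it by $\sigma(m)$. Let $\mu_0$ give mass $\frac12$ to each of $(s,t)$ and $(t,s)$. Let $\mu_n$ be its image after $n$ tilted steps. Each $\mu_n$ is symmetric.

Suppose that counts $m_j$ on $S_+$ have total $2j$ and satisfy $m_j/2j\to\mu_n$. Fix tuples with these counts. For each $(x,y)$, round $m_j(x,y)\,\omega_{xy}$ to integers, keeping the same total and staying within the support. Let $\mathcal T$ be the set of pairs of successor tuples that have exactly these counts on the positions holding $(x,y)$, for each $(x,y)$. All members of $\mathcal T$ have the same overall counts $m_j'$, and $m_j'/2j\to\mu_{n+1}$.

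Permutations within these groups of positions act transitively on $\mathcal T$. So the uniform distribution on $\mathcal T$ has uniform marginals on its projections $\mathcal T_1$ and $\mathcal T_2$. The two transition distributions are constant on these projections. Hence some coupling gives $\mathcal T$ probability at least $\min\{\Pr(\mathcal T_1),\Pr(\mathcal T_2)\}$.

By Stirling's formula,
$$\Pr(\mathcal T_1)=\exp\Bigl(-2j\sum_{x,y}\mu_n(x,y)\,\mathrm{KL}\bigl((\omega_{xy})_1\|\pi_x\bigr)-o(j)\Bigr),$$
and similarly for $\mathcal T_2$. By symmetry, both sums equal $C_n=\sum\mu_nC$. Thus
$$\sigma(m_j)\ge e^{-2jC_n-o(j)}\,\sigma(m_j').$$

Apply this $n$ times, and bound what remains by Proposition 2.5. Let $\sigma_0>0$ be the minimum of $1-d$ on $S_+$. Let $\epsilon_n$ be the mass that $\mu_n$ gives to non-bisimilar pairs. We obtain
$$\liminf_j\frac1{2j}\log\bigl(1-d(\mathbf s_j,\mathbf t_j)\bigr)\ge-\sum_{i<n}C_i+\epsilon_n\log\sigma_0 .$$
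By (6), the sum is at most $-\log a(s,t)$. By Proposition 5.6, $\epsilon_n$ tends to zero. ∎

It follows that $a$ is the best bound of its kind. Suppose that $a'$ is defined on the pairs of states of all chains, is symmetric and submultiplicative under composition, and satisfies $a'\ge1-d$. Then $1-d(\mathbf s_j,\mathbf t_j)\le a'(s,t)^{2j}$, and so $a'\ge a$.

## 6. The algorithm

As in [3], duality turns the fixed point into a system of polynomial inequalities. Here the system is convex.

**Theorem 6.1.** *Given compositions $\mathbf s,\mathbf t$ and an integer $P$, one can compute $\cos\theta(\mathbf s,\mathbf t)$, and hence $\theta(\mathbf s,\mathbf t)$, to within $2^{-P}$ in time polynomial in $P$, $k$ and the size of the components.*

*Proof.* By the product formula, it suffices to treat one pair of states. Compute bisimilarity. Fix $b=1$ on bisimilar pairs and $b=0$ on differently labelled pairs, and let $W$ be the set of remaining pairs. Let $n=|S|$, and let $Q$ be a common denominator of the transition probabilities.

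For each $(s,t)\in W$, introduce a variable $b(s,t)\in[0,2]$ and variables $f_{st}(x),g_{st}(y)\in[0,3Q]$, for $x\in\operatorname{supp}\pi_s$ and $y\in\operatorname{supp}\pi_t$. Impose the constraints
$$\tfrac12(\pi_sf_{st}+\pi_tg_{st})\le b(s,t),\qquad\begin{pmatrix}f_{st}(x)&b(x,y)\\b(x,y)&g_{st}(y)\end{pmatrix}\text{ is positive semidefinite.}$$

By Proposition 5.2, $b=a$ is feasible, because its optimal $f$ and $g$ are bounded by $2Q$. Conversely, a feasible $b$ satisfies $b\ge\Gamma(b)$ on $W$. Inserting the $p$ and $q$ that are optimal for $a$ gives
$$\frac{b(s,t)}{a(s,t)}\ge\sum_{x,y}\omega_{st}(x,y)\frac{b(x,y)}{a(x,y)}\qquad\text{for }(s,t)\in W\cap S_+.$$
The ratio is one on bisimilar pairs, so Proposition 5.6 gives $b\ge a$. Hence the minimum of the variable $b(s,t)$ is $a(s,t)$.

It remains to find a ball inside the feasible region. Partition refinement stabilizes within $n$ steps, so $d^n>0$ on $W$. The values of $d^n$ are multiples of $Q^{-n}$, by integrality of transportation problems. Proposition 5.4 then gives $a^n\le1-Q^{-2n}/(4n)$ on $W$.

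Put $\bar b=\frac1n\sum_{i=1}^na^i$ and $\epsilon=Q^{-2n}/(4n^2)$. Since $\Gamma$ is convex and $a^1=1$ on $W$,
$$\Gamma(\bar b)\le\bar b-(a^1-a^{n+1})/n\le\bar b-\epsilon\quad\text{on }W.$$
Take optimal $f,g$ for $\bar b$ and add $\epsilon/2$ to all their values. The resulting point stays feasible if each variable is changed by at most $\epsilon/8$.

The region is therefore convex, has a polynomial-time separation oracle, and has inner and outer radii whose logarithms are polynomially bounded. For such a region, the ellipsoid method minimizes a linear function to within $2^{-P}$ in polynomial time [13]. ∎

The following corollary has no counterpart for $\delta=1$, by Theorem 4.6, unless P = PSPACE.

**Corollary 6.2.** *For all fixed $\delta,\varepsilon\in(0,1)$ there is an $\varepsilon'>0$, independent of the number and size of the components, such that $d_\delta(\mathbf s,\mathbf t)\le\varepsilon'$ can be distinguished from $d_\delta(\mathbf s,\mathbf t)\ge\varepsilon$ in polynomial time.*

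*Proof.* Choose $n$ with $\delta^n\le\varepsilon/2$, and let $\varepsilon'=\delta^n\varepsilon^2/(32n)$. By induction on $n$, we have $\delta^nd^n\le d_\delta\le d^n+\delta^n$. By Proposition 5.4, $d_\delta\le\varepsilon'$ implies $1-a^n\le\varepsilon^2/(32n)$, whereas $d_\delta\ge\varepsilon$ implies $1-a^n\ge\varepsilon^2/(16n)$.

Unroll each component into $n$ layers followed by a common absorbing state. The affinity of the result is $a^n$, so Theorem 6.1 applies. ∎

## 7. Conclusion

Independence of the components makes bisimilarity easy, but it does not make the undiscounted distance easy, even approximately. The decay rate of $1-d$ behaves differently. It composes exactly and can be approximated efficiently, and the resulting pseudometric still controls all linear-time properties.

Interactive proofs, fingerprints, Gaussian smoothing, the Hellinger–Kantorovich metric and the method of types are all known tools. As far as we know, the reduction of Sections 3 and 4, the pseudometric $\theta$ with Theorems 5.7 and 6.1, and Theorem A.1 are new.

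Several questions remain. For cyclic components, approximation with a fixed additive error is PSPACE-hard and in EXPTIME, and we do not know its exact complexity. The best factor achievable in polynomial time lies between $k^{1/2-\gamma}$ and $k$, unless P = PSPACE. Corollary 6.2 does not provide an approximation scheme for $d_\delta$. Finally, we have not treated interleaving composition.

## Appendix A. Exact thresholds

The algorithm of [3] repeatedly compares the distance with a threshold. For compositions, we can classify this comparison exactly.

**Theorem A.1.** *Deciding whether $d(\mathbf s,\mathbf t)\le\vartheta$, for given compositions and a rational $\vartheta$, is EXPTIME-complete. For acyclic components it is PSPACE-complete.*

*Proof.* **Upper bounds.** Building the composition and applying [5] takes exponential time.

For acyclic components, $d=d^{|S|}$. Let $Q$ be a common denominator of the composed transition probabilities. For equally labelled tuples, $Q^{n+1}d^{n+1}$ is the minimum weight of a perfect matching in a complete bipartite graph. Each side has $Q$ vertices, shared among the successors in proportion to their probabilities, and the weights are the integers $Q^nd^n$.

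This instance has exponential size even with unary weights. Bipartite minimum-weight perfect matching with unary weights has uniform circuits of quasi-polynomial size and polylogarithmic depth [11], and so can be solved in polylogarithmic space. Recomputing weights on demand, with recursion depth $|S|$, takes polynomial space.

**Lower bounds.** The acyclic case follows from Theorem 4.6. For the general case, we use the following game. After a given frame $w^0$, the players produce frames $w^1,w^2,\dots\in\{0,1\}^R$. An adversary picks the first bit of each frame, and the prover picks the others. She wins if $E_i(w^{t-1},w^t)=0$ for all $t$ and all $i\le k$. Each $E_i$ is an affine form in at most four bits, with bounded integer coefficients.

This game is EXPTIME-hard. Indeed, a frame can hold the moves and the configuration of an alternating polynomial-space machine [4], together with gate values as in Proposition 3.2. The equations say that each configuration is the correct successor and is not rejecting.

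Each component has a left and a right version, which store hidden bits. The *value* of a bit is the exclusive or of its two versions. To *probe* a bit, each version shows a coin that equals its own bit with probability $\frac34$. To probe the negation, the right version tosses the coin for the complement of its bit instead.

A step that probes $m$ literals of value one multiplies $1-d$ by $\psi(m)$. Here $1-\psi(m)$ is the total variation distance between $m$ coins of bias $\frac34$ and $m$ coins of bias $\frac14$. We have $\psi(0)=1$ and $\psi(1)=\psi(2)=\frac12$. For $m,m'\ge1$, we also have
$$\psi(m)\psi(m')<\psi(m+m').$$
This follows by summing $\min(p,q)\min(p',q')\le\min(pp',qq')$ over all outcomes. That inequality is strict when $p>q$ and $p'<q'$.

On bits, $x\vee y=x+y-xy$ and $x\vee\neg y=1-y+xy$. Hence $E_i^2+B_0$ is a sum of clauses with at most two literals, for some constant $B_0$. By adding pairs of clauses $x$ and $\neg x$, we can use the same $B_0\ge0$ for all $i$.

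Initially, the left versions store zeros and the right versions store the relevant bits of $w^0$. Each frame is processed on a fixed schedule.

1. Component 1 shows a fair coin.
2. For each position of the frame, every component draws a hidden fair bit. The exception is component 1 at the first position, which uses $0$ on the left and the shown coin on the right. All components probe the new bit simultaneously, and then its negation. Component $i$ keeps the bits that $E_i$ needs.
3. The components take turns. For each clause of $E_i^2+B_0$, component $i$ probes the literals of that clause in one step.
4. Each component halts visibly with probability $\frac12$.

An optimal coupling matches the visible fair coins and the halting decisions. It can choose the values of the drawn bits freely, and by symmetry the distance depends only on these values.

A frame with $m$ running components contributes to $1-d$ a factor of at most $F(m)=\psi(m)^R2^{-B_0m}$. Equality holds exactly if all of them receive the same values and satisfy their equations. Define $\sigma_0=1$, and define $\sigma_m$ for $m\ge1$ by the linear equations
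$$\sigma_m=F(m)\,2^{-m}\sum_{j=0}^m\binom mj\sigma_j .$$
The rational $\sigma_k$ can be computed in polynomial time. All components halt almost surely. So $1-d\le\sigma_k$, with equality exactly if some coupling almost surely attains the maximal factor in every frame.

A winning strategy of the prover provides such a coupling. If component 1 has halted, the first bit is chosen arbitrarily. If the prover has no winning strategy, then the adversary can force a violation within a bounded number of frames. With positive probability, the shown coins follow his strategy and no component halts during these frames. Thus $d\le1-\sigma_k$ exactly if the prover wins. ∎

## Appendix B. The noise distributions

We prove Proposition 4.1 using the smoothing property of discrete Gaussians (see, for example, [21]). In this appendix $\pi$ is the usual constant, and all implied constants are absolute.

For $s\ge1$ and real $c$, Poisson summation gives
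$$\sum_{j\in\mathbb Z}e^{-\pi(j-c)^2/s^2}=s\Bigl(1+2\sum_{m\ge1}e^{-\pi s^2m^2}\cos2\pi mc\Bigr).$$
From this identity and its derivative in $c$, we obtain two estimates. The total weight is $s(1+O(e^{-s}))$. The normalized distribution, which we denote by $\mathcal G_{s,c}$, has mean $c+O(e^{-s})$.

Let $s_0$ be a sufficiently large constant multiple of $P+k+G$. Put $\sigma=3kGs_0$ and $K=\sigma^2$. Restrict $\mathcal G_{\sigma,x/L}$ to $\{-K,\dots,K\}$, and round each probability to a nonnegative rational with error at most $e^{-s_0}/K^2$. The total mass and the mean then differ from $1$ and $x/L$ by $O(e^{-s_0})$.

Correct both exactly by changing the probabilities of $0$ and $1$. This is possible because these probabilities are $\Omega(1/\sigma)$. The result is $\nu_x$. It has properties 1 and 2, and lies within total variation distance $O(e^{-s_0})$ of $\mathcal G_{\sigma,x/L}$.

For property 3, first consider the exact Gaussians. Translating by the integer vector $b$, we must couple the product Gaussians centred at $x/L$ and at $(x+z)/L$. If $z=0$, they coincide.

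Otherwise, partition $\mathbb Z^{3k}$ into lines $\{v+jz:j\in\mathbb Z\}$, and let $s=\sigma/\|z\|_2\ge s_0$. On each line, the two unnormalized weights are
$$C_ve^{-\pi(j-c)^2/s^2}\qquad\text{and}\qquad C_ve^{-\pi(j-c-1/L)^2/s^2},$$
with the same $C_v$ and $c$. By our first estimate, the two normalized distributions give each line the same probability, up to a factor $1+O(ke^{-s_0})$. So we can couple them to choose the same line, except with probability $O(ke^{-s_0})$. On the exceptional event, let $\beta=0$.

On a common line, the likelihood ratio of $\mathcal G_{s,c+1/L}$ to $\mathcal G_{s,c}$ increases with $j$. The monotone coupling therefore has an integer difference $\beta\ge0$. By our second estimate, the mean of this difference is $1/L+O(e^{-s_0})$.

Passing from the exact Gaussians to the $\nu_x$ adds $O(ke^{-s_0})$ to the exceptional probability. By the choice of $s_0$, both errors are at most $2^{-P}$. ∎
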